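\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\Kr}{\tilde{\mathcal{K}}_{2}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp Moment Bounds on the Information Divergence\\ of Underdispersed Counts from Multinomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"es and Mat\'u\v{s} conjectured that the information divergence of an underdispersed distribution from a binomial distribution is at least half the square of its normalized second Kravchuk moment. We prove this for every non-positive value of the moment and for every multinomial distribution. Over this class no larger function of the moment is a lower bound. For $C$ colors and dispersion ratio $r$ we also prove the Gaussian bound $(C-1)(r-1-\ln r)/2$ when $2/3\le r\le1$, and we construct counterexamples to it for every $0<r<3/5$. The interval in between is left open.
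\end{abstract}

\section{Introduction}

Suppose that $n$ balls are drawn from an urn with $N$ balls of $C$ colors. The color counts fluctuate less without replacement than with replacement: their variances are multiplied by $r=(N-n)/(N-1)$. The information divergence between the two sampling schemes has been bounded by Stam \cite{Stam}, by Harremo\"es and Mat\'u\v{s} \cite{HM}, and by Johnson, Gavalakis and Kontoyiannis \cite{JGK}. For large urns with fixed color proportions it approaches
\begin{equation}
(C-1)\,\frac{r-1-\ln r}{2},\label{eq:gauss}
\end{equation}
which is the divergence between two Gaussian distributions with variance ratio $r$. In this paper we ask how much divergence is forced by the reduced dispersion alone, when nothing else is known about the counts.

For two colors this question was studied in \cite{HM}.\footnote{Statements from \cite{HM} are numbered as in the arXiv version of February 2020.} Let $\Kr$ be the normalized Kravchuk polynomial of order 2. Harremo\"es and Mat\'u\v{s} proved that
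\begin{equation}
D(P\Vert bin(n,p))\ge\tfrac12\bigl(E_P[\Kr]\bigr)^2\label{eq:conj}
\end{equation}
in two cases. In the first the moment lies in an interval $(-\epsilon,0]$ that depends on $n$ and $p$. In the second it lies in $[-2^{-1/2},0]$ and $np$ is an integer. They conjectured that the integrality condition can be dropped \cite[Conjecture 3.4]{HM}. The Poisson analogue had been proved by Harremo\"es, Johnson and Kontoyiannis \cite[Theorem 19]{HJK}, and versions for Gamma distributions by Harremo\"es and Vignat \cite{HV}. These proofs bound the second derivative of a moment generating function and treat small parameters case by case.

We prove the conjecture in a stronger form. Inequality (\ref{eq:conj}) holds for every non-positive moment and for any number of colors (Theorem \ref{thm:main}). Moreover, the Gaussian expression (\ref{eq:gauss}) is itself a lower bound whenever $2/3\le r\le1$ (Theorem \ref{thm:log}). Neither result assumes anything about the mean of $P$ or about the size of the expected counts. We then determine how far such bounds can be improved. Both are exact infima (Theorem \ref{thm:tight}), and the second is false for every $C\ge2$ and every $0<r<3/5$ (Theorem \ref{thm:counter}).

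With several colors, $\Kr$ is the standardized form of Zelterman's statistic \cite{Zel}, and for equiprobable colors it is the standardized $\chi^2$-statistic. Our results show that its lower tail is sub-Gaussian with its exact variance. The general inequalities for degenerate $U$-statistics \cite{GLZ} and for collision counts \cite{Sko} treat both tails, but they contain unspecified constants and additional terms that are not sub-Gaussian.

\section{Reduction to pairs of draws}

Throughout, $n\ge2$, $C\ge2$, and $Q=mult(n,p)$ is a multinomial distribution with all $p_c>0$. We let $P$ be any probability distribution on the count vectors $u=(u_1,\dots,u_C)$ with sum $n$. We write $\phi(x)=x\ln x-(x-1)$, and $d(a\Vert b)$ is the divergence between Bernoulli distributions with means $a$ and $b$. For $a\le b$,
\begin{equation}
d(a\Vert b)=\int_a^b\frac{z-a}{z(1-z)}\dd z.\label{eq:dint}
\end{equation}
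Define
\[
Z(u)=C+\sum_c\frac{(u_c-np_c)^2-u_c}{np_c}=C-n+\sum_c\frac{u_c(u_c-1)}{np_c}
\]
and
\[
\Kr(u)=\frac{Z(u)-(C-1)}{\bigl(2(C-1)\frac{n-1}{n}\bigr)^{1/2}}.
\]
For $C=2$ this is the polynomial used in \cite{HM}. For uniform $p$, $Z$ is Pearson's $\chi^2$-statistic. In general $\frac n2(Z-C+1)$ is the sum, over all pairs of draws, of the kernel $1_{c=c'}/p_c-1$. Under $Q$ this kernel is centered in each argument and has variance $C-1$, so $\Kr$ has mean 0 and variance 1.

The \emph{dispersion ratio} of $P$ is $r=E_P[Z]/(C-1)$. If $C=2$ and $P$ has the same mean as $Q$, it is the ratio of their variances.

Draw a count vector from $P$ and list the $n$ colors in uniformly random order. This gives an exchangeable sequence $X^n=(X_1,\dots,X_n)$. Let $q$ be the distribution of $X_1$, let $R$ be that of $(X_1,X_2)$, and put
\[
S=\sum_c\frac{R(c,c)}{p_c}=E_P\Bigl[\sum_c\frac{u_c(u_c-1)}{n(n-1)p_c}\Bigr].
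\]
Then
\begin{equation}
E_P[\Kr]=-(1-S)\Bigl(\frac{\binom n2}{C-1}\Bigr)^{1/2},\qquad 1-r=\frac{(n-1)(1-S)}{C-1}.\label{eq:dict}
\end{equation}
We shall often \emph{mix $P$ with $Q$}, that is, replace $P$ by $(1-\epsilon)P+\epsilon Q$. This multiplies both quantities in (\ref{eq:dict}) by $1-\epsilon$, and by convexity it does not increase the divergence from $Q$.

Let $\pi_i$ be the conditional distribution of $X_{i+1}$ given $X^i$, and let $M_i=E[\pi_i\otimes\pi_i]$. Both marginals of $M_i$ equal $q$, and
\begin{equation}
M_i(c,c)=q_c^2+Var(\pi_i(c)).\label{eq:diag}
\end{equation}
The next lemma combines the chain rule of \cite[Lemma 4.1]{HM} with the convexity step from information theoretic proofs of de Finetti theorems \cite{BH,BGK}.

\begin{lemma}\label{lem:chain}
Every $P$ satisfies
\[
D(P\Vert Q)\ge nD(q\Vert p)+\sum_{i=0}^{n-2}(n-1-i)\,D(R\Vert M_i).
\]
\end{lemma}

\begin{proof}
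Put $h_i=H(X_{i+1}\mid X^i)$. The counts are sufficient, so
\[
D(P\Vert Q)=nD(q\Vert p)+\sum_{i=0}^{n-1}(h_0-h_i)=nD(q\Vert p)+\sum_{i=0}^{n-2}(n-1-i)(h_i-h_{i+1}).
\]
By exchangeability $h_i-h_{i+1}=I(X_{i+1},X_{i+2}\mid X^i)$. This is the mean divergence of the conditional distribution of $(X_{i+1},X_{i+2})$ from $\pi_i\otimes\pi_i$. By joint convexity it is at least $D(R\Vert M_i)$.
\end{proof}

\section{Lower bound for a multinomial approximation}

The main difficulty is that $P$ can reduce $S$ by moving its mean towards the rare colors. We have to show that the term $nD(q\Vert p)$ pays for this. The first lemma bounds $n$ in terms of $S$, which ensures that this term carries enough weight relative to the $\binom n2$ pair terms.

\begin{lemma}\label{lem:range}
If $n\ge C$ then $S\ge\frac{(n-C+1)(n-C)}{n(n-1)}$. In particular $Z\ge-(C-1)$.
\end{lemma}

\begin{proof}
The function $f(k)=\sqrt{k(k+1)}$ is increasing and concave with $f(0)=0$, so it is subadditive. By the Cauchy--Schwarz inequality,
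\[
\Bigl(\sum_c\frac{u_c(u_c-1)}{p_c}\Bigr)^{1/2}\ge\sum_cf\bigl((u_c-1)_+\bigr)\ge f(n-C).
\]
Both claims follow by squaring.
\end{proof}

The second lemma says that, with such a weight, the worst case is that $p$ and $q$ are both uniform. It is proved in Appendix A.

\begin{lemma}\label{lem:uniform}
Let $t>0$ and $0<\beta\le2$. Put $\theta=1-(1-e^{-Ct})/C$ and $a=2(1-\theta)/\beta$. If $a(\beta-1)^2\le te^{-Ct}$, then all probability vectors $p$ and $q$ with $p_c>0$ satisfy
\[
\sum_{c=1}^Cq_c^2\bigl(1-e^{-t/p_c}\bigr)+aD(q\Vert p)\ge1-\theta.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
If $E_P[\Kr]\le0$, or equivalently $S\le1$, then
\begin{equation}
D(P\Vert Q)\ge\binom n2\,d\Bigl(\frac SC\Big\Vert\frac1C\Bigr)\ge\frac{\bigl(E_P[\Kr]\bigr)^2}{2}.\label{eq:main}
\end{equation}
In particular Conjecture 3.4 of \cite{HM} is true.
\end{theorem}

\begin{proof}
For $z\le1/C$ we have $z(1-z)\le(C-1)/C^2$. Hence (\ref{eq:dint}) gives $d(S/C\Vert1/C)\ge(1-S)^2/(2(C-1))$, and the second inequality follows from (\ref{eq:dict}).

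For the first inequality we may assume $0<S<1$, since $S=1$ is trivial and $S=0$ follows by mixing and continuity. Define $\theta$ and $t>0$ by
\[
\theta=\frac{C-1}{C-S},\qquad e^{-Ct}=S\theta.
\]
Direct calculation gives
\[
\theta=1-\frac{1-e^{-Ct}}C,\qquad\frac{1-\theta}\theta=\frac{1-S}{C-1},\qquad-tS-\ln\theta=d\Bigl(\frac SC\Big\Vert\frac1C\Bigr).
\]
For any function $f$ we have $D(R\Vert M_i)\ge E_R[f]+1-E_{M_i}[e^f]$. We take $f(c,c')=-t1_{c=c'}/p_c-\ln\theta$ and use $M_i(c,c)\ge q_c^2$. Lemma \ref{lem:chain} then gives
\[
\frac{D(P\Vert Q)}{\binom n2}\ge d\Bigl(\frac SC\Big\Vert\frac1C\Bigr)+\frac1\theta\Bigl(\sum_cq_c^2\bigl(1-e^{-t/p_c}\bigr)+\frac{2\theta}{n-1}D(q\Vert p)-(1-\theta)\Bigr).
\]
The last term is non-negative if Lemma \ref{lem:uniform} applies with some $a\le2\theta/(n-1)$. It is therefore enough to find $\beta\in(0,2]$ such that
\begin{equation}
\frac{(n-1)(1-S)}{C-1}\le\beta\qquad\text{and}\qquad\frac{2(1-S)}{C-1}\cdot\frac{(\beta-1)^2}\beta\le tS.\label{eq:beta}
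\end{equation}

For $C=2$ we take $\beta=1+S$. The first condition reads $n(1-S)\le2$, which is Lemma \ref{lem:range}. The second holds because $t=\operatorname{artanh}(1-S)\ge1-S$ and $2S\le1+S$.

For $C\ge3$ we take $\beta=1+s$ with $s=\sqrt S$. The first condition reads $s\ge(n-C)/(n-1)$. This is trivial for $n\le C$. Otherwise it follows from Lemma \ref{lem:range}, because $(n-C+1)/n\ge(n-C)/(n-1)$. The second condition reads $t\ge2(1-s)/(C-1)$. It holds because
\[
t=\frac1C\ln\frac{C-s^2}{(C-1)s^2}=\int_s^1\frac{2\dd z}{z(C-z^2)}
\]
and $z(C-z^2)$ increases to $C-1$ on $[0,1]$ when $C\ge3$.
\end{proof}

\section{Improved bound for moderate underdispersion}

Put
\[
G(\delta)=\frac{-\delta-\ln(1-\delta)}2=\sum_{j\ge2}\frac{\delta^j}{2j},
\]
so that (\ref{eq:gauss}) equals $(C-1)G(1-r)$. For fixed $C$ and large $n$, Theorem \ref{thm:main} captures only the first term of this series. To recover the other terms we keep the variance in (\ref{eq:diag}). The problem then splits into one inequality for each color. The calculus that is needed is contained in the following lemma, which is proved in Appendix B.

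\begin{lemma}\label{lem:scalar}
Let $L\ge4$ be an integer and let $\delta,y\in(0,1]$. Put $\rho=\delta/L$, $e_i=i\rho/(1-(i-1)\rho)$ and
\[
\Phi(\delta,y)=\rho^2\sum_{i=0}^{L-1}(L-i)\int_{-1}^{e_i}\frac{(1+\zeta)\dd\zeta}{(1+y\zeta)(1-\rho\zeta)}.
\]
If $\ell$ is the tangent of $G$ at a point $\delta_0\in[0,1/3]$, then
\[
\Phi(\delta,y)\ge\ell(\delta)+\delta\delta_0\Bigl(\frac y{16}+\frac{y^2}{32}\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:log}
Let $2/3\le r\le1$. If the dispersion ratio of $P$ is at most $r$, then
\begin{equation}
D(P\Vert Q)\ge(C-1)\,\frac{r-1-\ln r}2.\label{eq:log}
\end{equation}
\end{theorem}

\begin{proof}
By mixing and continuity we may assume that the dispersion ratio equals $r$ and that $0<q_c<1$ for all $c$. Put $\delta_0=1-r$. If $n\le4$, Theorem \ref{thm:main} gives
\[
\frac{D(P\Vert Q)}{C-1}\ge\frac n{n-1}\cdot\frac{\delta_0^2}4\ge\frac{\delta_0^2}3\ge G(\delta_0),
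\]
because $G(\delta)/\delta^2$ is increasing and $9G(1/3)<0.325$. So let $L=n-1\ge4$. Let $\ell$ be the tangent of $G$ at $\delta_0$. Its slope is $\Lambda/2$, where $\Lambda=\delta_0/(1-\delta_0)\le1/2$.

Define $\rho_c$ by $R(c,c)=q_c^2-\rho_cq_c(1-q_c)$, and put
\[
\delta_c=L\rho_c,\qquad x_c=\frac{q_c}{p_c},\qquad\mu_c=\frac{Lq_c}{1-q_c},\qquad\hat\delta_c=\delta_cx_c-\mu_c\frac{(x_c-1)^2}{x_c}.
\]
We have $1-S=\sum_c\bigl((1-q_c)\rho_cx_c-p_c(x_c-1)^2\bigr)$, so by (\ref{eq:dict})
\begin{equation}
\sum_c(1-q_c)\hat\delta_c=(C-1)\delta_0,\qquad\sum_c(1-q_c)=C-1.\label{eq:weights}
\end{equation}
In $D(R\Vert M_i)$ we condition on the first color and record only whether the second color equals it. By data processing, Lemma \ref{lem:chain} and $n\ge L$,
\[
D(P\Vert Q)\ge\sum_c(1-q_c)\Bigl(\mu_c\frac{\phi(x_c)}{x_c}+T_c\Bigr),
\]
where
\[
T_c=\frac{q_c}{1-q_c}\sum_{i=0}^{L-1}(L-i)\,d\Bigl(\frac{R(c,c)}{q_c}\Big\Vert\frac{M_i(c,c)}{q_c}\Bigr).
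\]
Since $\ell$ is affine, (\ref{eq:weights}) reduces the theorem to the inequalities
\begin{equation}
T_c\ge\ell(\hat\delta_c)-\mu_c\frac{\phi(x_c)}{x_c}.\label{eq:color}
\end{equation}

We fix $c$ and drop the index. If $\rho\le0$ then $\ell(\hat\delta)\le\ell(0)\le0$, and (\ref{eq:color}) is trivial. Assume $\rho>0$ and put $y=\rho(1-q)/q=\delta/\mu$. Then $R(c,c)=q^2(1-y)$, so $y\le1$. The number $N_i$ of occurrences of $c$ in $X^i$ satisfies
\[
Var(N_i)=iq(1-q)\bigl(1-(i-1)\rho\bigr).
\]
Taking $i=n$ shows that $\delta\le1$. For $1\le i\le L-1$ the covariance of $\pi_i(c)$ and $N_i$ is $-i\rho q(1-q)$, so the Cauchy--Schwarz inequality gives $Var(\pi_i(c))\ge q^2ye_i$. By (\ref{eq:diag}) we get $M_i(c,c)/q\ge q(1+ye_i)$, which also holds for $i=0$. We substitute $z=q(1+y\zeta)$ in (\ref{eq:dint}) and note that $1-z=(1-q)(1-\rho\zeta)$. This yields
\begin{equation}
T\ge\Phi(\delta,y).\label{eq:TPhi}
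\end{equation}

The right side of (\ref{eq:color}) equals $\ell(\delta)+\delta B$, where
\[
B=\frac\Lambda2(x-1)-\frac1{xy}\Bigl(\phi(x)+\frac\Lambda2(x-1)^2\Bigr).
\]
If $x\le1$ then $B\le0$. If $x>1$, put $\omega=1-1/x$. Then $x-1=\omega+(x-1)^2/x$, $(x-1)^2/x\ge\omega^2$ and $\phi(x)/x=-\ln(1-\omega)-\omega\ge\omega^2/2$. Since $1+\Lambda(1-y)=(1+\Lambda)(1-\delta_0y)$, we get
\[
B\le\frac{\Lambda\omega}2-\frac{1+\Lambda(1-y)}{2y}\,\omega^2\le\frac{\Lambda\delta_0y}{8(1-\delta_0y)}\le\frac{\delta_0y}{16(1-y/3)}\le\delta_0\Bigl(\frac y{16}+\frac{y^2}{32}\Bigr).
\]
Now (\ref{eq:color}) follows from (\ref{eq:TPhi}) and Lemma \ref{lem:scalar}.
\end{proof}

\section{Bounds for tail probabilities and for hypergeometric distributions}

The two theorems bound the probability that a multinomial sample fits its distribution too well.

\begin{theorem}\label{thm:tail}
For $s\ge0$ and $z\ge0$,
\[
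E_Q\bigl[e^{-s\Kr}\bigr]\le e^{s^2/2}\qquad\text{and}\qquad Q(\Kr\le-z)\le e^{-z^2/2}.
\]
For $2/3\le r\le1$ the Chernoff bound of the limiting $\chi^2$-distribution holds:
\[
Q\bigl(Z\le(C-1)r\bigr)\le\bigl(re^{1-r}\bigr)^{(C-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $P$ be proportional to $e^{-s\Kr}Q$. Then $m=-E_P[\Kr]\ge0$, and Theorem \ref{thm:main} gives $\ln E_Q[e^{-s\Kr}]=sm-D(P\Vert Q)\le sm-m^2/2\le s^2/2$. For a non-empty event $A$ the distribution $P=Q(\cdot\mid A)$ has divergence $-\ln Q(A)$. The two tail bounds follow by applying Theorems \ref{thm:main} and \ref{thm:log} to such distributions.
\end{proof}

For $bin(n,\lambda/n)$ and $n\to\infty$, Fatou's lemma carries the first inequality over to the Poisson--Charlier polynomial of order 2. This is the dual form of \cite[Theorem 19]{HJK}, which is thus a limiting case of Theorem \ref{thm:main}.

A multivariate hypergeometric distribution has $S=(N-C)/(N-1)$. Hence, for all $2\le n\le N$,
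\begin{equation}
D(hyp\Vert mult)\ge\binom n2\,d\Bigl(\frac{N-C}{C(N-1)}\Big\Vert\frac1C\Bigr)\ge(C-1)\frac{n(n-1)}{4(N-1)^2}.\label{eq:hyp}
\end{equation}

\begin{remark}
The outer inequality in (\ref{eq:hyp}) is Theorem 4.3 of \cite{HM}. The proof given there uses the lower bound of their Lemma 4.2, which overlooks that a color can be exhausted. The argument above avoids that lemma. Another consequence of the lemma cannot be rescued. Theorem 4.4 of \cite{HM} asserts the lower bound $(\ln N-1)/2$ for $C=2$ and $n=N$. With a single white ball the divergence is $(N-1)\ln\frac N{N-1}<1$, so the assertion fails for $N\ge21$. It was observed in \cite{JGK} that the limiting divergence of this urn falls below (\ref{eq:gauss}) when $n/N$ exceeds about $0.88$.
\end{remark}

\section{Asymptotic results}

We first show that our bounds cannot be raised.

\begin{theorem}\label{thm:tight}\leavevmode
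\begin{enumerate}
\item For every fixed $Q$, the factor $1/2$ in (\ref{eq:main}) cannot be increased.
\item Let $p$ be uniform and fix $S\in[0,1)$. The first bound in (\ref{eq:main}) is attained for $n=2$. For fixed $n$ it is attained up to a factor $1+o(1)$ as $C\to\infty$.
\item Fix $C$ and $r\in[2/3,1]$. The infimum of $D(P\Vert Q)$ over all $n$, $p$ and $P$ with dispersion ratio $r$ equals (\ref{eq:gauss}).
\item Fix $z\ge0$. The infimum of $D(P\Vert Q)$ over all $C$, $n$, $p$ and $P$ with $E_P[\Kr]=-z$ equals $z^2/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For small $s>0$ the distribution $(1-s\Kr)Q$ has moment $-s$ and divergence $s^2/2+O(s^3)$.

2. Let $n\le C$, let $A$ be the event that no color is repeated, and put $\kappa=1-Q(A)$. The distribution $SQ+(1-S)Q(\cdot\mid A)$ has the prescribed value of $S$ and divergence $d(S\kappa\Vert\kappa)$. For $n=2$ we have $\kappa=1/C$. For fixed $n$ we have $\kappa\sim\binom n2/C$, and $d(S\kappa\Vert\kappa)\sim\kappa\phi(S)$ as $\kappa\to0$.

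3. We may assume $r<1$. Take an urn with $N/C$ balls of each color, and let $n$ be the least integer with $(N-n)/(N-1)\le r$. As $N\to\infty$, the upper limit of $D(hyp\Vert mult)$ is at most (\ref{eq:gauss}), by \cite[Theorem 5.1]{HM} or by \cite[Theorem 1.1]{JGK}. Mixing with $Q$ makes the dispersion ratio exactly $r$.

4. Use the distributions of part 3 with $C$ large and $1-r=z\sqrt{2/(C-1)}$. By (\ref{eq:dict}) their moments are at most $-z$, and mixing makes them equal to $-z$. Finally $(C-1)G(1-r)\to z^2/2$ as $C\to\infty$.
\end{proof}

One might hope that (\ref{eq:log}) extends to $r\ge1/2$, which corresponds to the range $n\le N/2$ considered for urns in \cite[Theorem 4.5]{HM}. Rare colors prevent this.

\begin{theorem}\label{thm:counter}
Let $C\ge2$ and $0<r<3/5$. There is $\eta>0$ such that for all sufficiently large $n$ there exist $p$ and a distribution $P$ with dispersion ratio $r$ and
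\[
D(P\Vert Q)\le(C-1)\,\frac{r-1-\ln r}2-\eta.
\]
\end{theorem}

\begin{proof}
Let $K$ be Poisson with mean $\lambda$, and put
\[
Y=\frac{(K-\lambda)^2-K}\lambda,\qquad\psi_\lambda(\Lambda)=\ln E\bigl[e^{-\Lambda Y/2}\bigr].
\]
Let $W$ be an independent standard Gaussian variable and let $\epsilon^2=\Lambda/\lambda$. We write $e^{-\epsilon^2(K-\lambda)^2/2}$ as the mean over $W$ of $e^{\mathrm i\epsilon W(K-\lambda)}$ and sum over $K$. This gives $e^{\psi_\lambda(\Lambda)}=E[e^{h(\epsilon)}]$, where
\begin{align*}
h(\epsilon)&=\frac\Lambda{\epsilon^2}\bigl(e^{\mathrm i\epsilon W+\epsilon^2/2}-1-\mathrm i\epsilon W\bigr)\\
&=\Lambda\Bigl(-\frac{H_2(W)}2-\mathrm i\epsilon\frac{H_3(W)}6+\epsilon^2\frac{H_4(W)}{24}+\cdots\Bigr)
\end{align*}
and $H_k$ are the monic Hermite polynomials. Let $\Lambda$ be bounded and $0\le\epsilon\le1$. Then the real part of $h$ is at most $\Lambda$, and the first three derivatives of $h$ are bounded by a polynomial in $|W|$. Taylor's formula can therefore be applied under the expectation. The term of order $\epsilon$ is odd in $W$, so
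\[
e^{\psi_\lambda(\Lambda)}=E\Bigl[e^{-\Lambda H_2/2}\Bigl(1+\epsilon^2\Bigl(\frac{\Lambda H_4}{24}-\frac{\Lambda^2H_3^2}{72}\Bigr)\Bigr)\Bigr]+O(\epsilon^3).
\]
The weight $e^{-\Lambda H_2/2}$ has mean $e^{\Lambda/2}(1+\Lambda)^{-1/2}$, and it changes the variance of $W$ to $v=1/(1+\Lambda)$. With this variance $E[H_4]=3(1-v)^2$ and $E[H_3^2]=15v^3-18v^2+9v$. Hence
\begin{equation}
\psi_\lambda(\Lambda)=\frac{\Lambda-\ln(1+\Lambda)}2+\frac{\Lambda^3(3\Lambda-2)}{24(1+\Lambda)^3}\cdot\frac1\lambda+O(\lambda^{-3/2}),\label{eq:expansion}
\end{equation}
uniformly for $\Lambda$ in compact subsets of $(0,\infty)$.

The function $\Lambda(1-r)/2-(\Lambda-\ln(1+\Lambda))/2$ is strictly concave. It has maximum $G(1-r)$ at $\Lambda_0=1/r-1>2/3$. Choose a compact interval $J\subset(2/3,\infty)$ with $\Lambda_0$ in its interior. The second term in (\ref{eq:expansion}) is positive on $J$. We can therefore fix $\lambda$ so large that
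\[
F(\Lambda)=\Lambda(1-r)/2-\psi_\lambda(\Lambda)
\]
satisfies $\max_JF<G(1-r)$ and is larger at $\Lambda_0$ than at both endpoints of $J$.

Now let $p_c=\lambda/n$ for $c<C$. Under $Q$ the first $C-1$ counts converge to independent Poisson variables, and the term of the last color in the first formula for $Z$ tends to $-1$ in probability. Thus $Z-(C-1)$ converges in distribution to a sum of $C-1$ independent copies of $Y$. By Lemma \ref{lem:range} it is uniformly bounded below, so
\[
F_n(\Lambda)=-\ln E_Q\bigl[e^{-\Lambda(Z-(C-1)r)/2}\bigr]\to(C-1)F(\Lambda)
\]
for all $\Lambda>0$. The functions are concave, so the convergence is uniform on $J$. For large $n$ the maximum of $F_n$ on $J$ is therefore attained at an interior point $\Lambda_n$, and it is at most $(C-1)G(1-r)-\eta$ for a fixed $\eta>0$. Let $P$ be proportional to $e^{-\Lambda_nZ/2}Q$. The equation $F_n'(\Lambda_n)=0$ says that $P$ has dispersion ratio $r$, and then $D(P\Vert Q)=F_n(\Lambda_n)$.
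\end{proof}

We have not settled the range $3/5\le r<2/3$. The change of sign in (\ref{eq:expansion}) suggests the following answer.

\begin{conjecture}
Theorem \ref{thm:log} holds for $3/5\le r\le1$.
\end{conjecture}

\appendix

\section{Proof of Lemma \ref{lem:uniform}}

In this appendix $p$ and $q$ without index are scalars. Put $u=t/p$, $v=1-e^{-u}$, $p_0=1/C$ and
\[
F(p,q)=q^2v+ap\,\phi(q/p)-a\beta q,\qquad g(p)=\min_{q\ge0}F(p,q).
\]
We shall prove that $g$ lies above its tangent at $p_0$, and that the minimum for $p=p_0$ is attained at $q=p_0$. It then follows that
\[
\sum_cF(p_c,q_c)\ge Cg(p_0)=1-\theta-a\beta,
\]
which is the assertion of the lemma.

The function $F$ is strictly convex in $q$. Its minimizer $q=xp$ is given by
\begin{equation}
2xpv=a(\beta-\ln x).\label{eq:stationary}
\end{equation}
Since $pv=t(1-e^{-u})/u$ increases with $p$, the solution $x$ is a smooth decreasing function of $p$. At $p_0$ we have $2pv=2(1-\theta)=a\beta$, so $x(p_0)=1$. Furthermore
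\[
g'(p)=F_p=a(1-x)-x^2te^{-u},\qquad g'(p_0)=-te^{-Ct}.
\]
Put $x_1=e^{\beta-2}\le1$.

First consider the interval of values of $p$ where $x\ge x_1$. It contains $(0,p_0]$. On this interval (\ref{eq:stationary}) shows that $b=a/q$ satisfies $b\ge v$. The second derivatives are
\[
F_{qq}=2v+b,\qquad F_{pq}=-x(2ue^{-u}+b),\qquad F_{pp}=x^2\bigl((2u-u^2)e^{-u}+b\bigr).
\]
Using $u\coth(u/2)\le2+u^2/6$ we get
\begin{align*}
F_{pp}F_{qq}-F_{pq}^2&=2x^2e^{-u}\Bigl(b\bigl(e^u-1-u-\tfrac{u^2}2\bigr)-uv\bigl(u\coth\tfrac u2-2\bigr)\Bigr)\\
&\ge\tfrac13x^2e^{-u}u^3(b-v)\ge0.
\end{align*}
Hence $g''=F_{pp}-F_{pq}^2/F_{qq}\ge0$ on this interval.

Next consider the values of $p$ where $x<x_1$. We have $te^{-u}\le pv$, so (\ref{eq:stationary}) gives
\[
g'(p)\ge a\Bigl(1-x-\frac x2(\beta-\ln x)\Bigr).
\]
The right side is decreasing in $x\in(0,1]$, so it is at least $a(1-2x_1)$. The inequality $e^{-z}\le1-z+z^2/2$ with $z=2-\beta\ge0$ gives $2x_1-1\le(\beta-1)^2$. By the assumption of the lemma,
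\[
g'(p)\ge-a(\beta-1)^2\ge g'(p_0).
\]

Together the two cases show that $g'(p)\le g'(p_0)$ for $p\le p_0$ and $g'(p)\ge g'(p_0)$ for $p\ge p_0$. Thus $g$ lies above its tangent at $p_0$. \qed

\section{Proof of Lemma \ref{lem:scalar}}

Put $\delta_*=\min\{\delta,2/5\}$. We first prove that
\begin{equation}
\frac{\Phi(\delta,y)}{\delta^2}\ge\frac{G(\delta_*)}{\delta_*^2}+\frac y{16}+\frac{y^2}{24}.\label{eq:B1}
\end{equation}
To do so we split each integral at $\zeta=0$.

On the negative part we replace $\zeta$ by $-\zeta$. Since $\rho\le1/L$,
\[
\frac1{(1-y\zeta)(1+\rho\zeta)}\ge1-\frac\zeta L+\frac L{L+1}\bigl(y\zeta+y^2\zeta^2\bigr)\qquad(0\le\zeta<1).
\]
We multiply by $1-\zeta$, integrate, and use $\sum_i(L-i)=L(L+1)/2$. The contribution to $\Phi/\delta^2$ is at least
\begin{equation}
\frac{L+1}{2L}\Bigl(\frac12-\frac1{6L}\Bigr)+\frac y{12}+\frac{y^2}{24}\ge\frac14+\frac7{48L}+\frac y{12}+\frac{y^2}{24}.\label{eq:B2}
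\end{equation}

On the positive part the integrand is non-negative and at least $(1+\zeta)(1-y\zeta)$. Put $z_i=i\delta_*/(L+\delta_*)$ for $0\le i\le L$. Then $z_i\le i\delta_*/L\le2/5$ and $e_i\ge z_i/(1-z_i)$. The $i$th integral over the positive part is therefore at least
\[
\int_0^{z_i/(1-z_i)}(1+\zeta)(1-y\zeta)\dd\zeta=f(z_i)-yz_i^2k(z_i),
\]
where
\[
f(z)=\frac1{2(1-z)^2}-\frac12,\qquad k(z)=\frac1{6(1-z)^2}+\frac1{3(1-z)^3}.
\]
The function $k$ is convex with $k(0)=1/2$ and $k(2/5)<2.1$, so $k(z)\le1/2+4z$ on $[0,2/5]$. Also
\[
\sum_i(L-i)i^2=\frac{L^4-L^2}{12},\qquad\sum_i(L-i)i^3=\frac{L^5}{20}-\frac{L^3}{12}+\frac L{30}.
\]
Hence
\begin{equation}
\frac1{L^2}\sum_i(L-i)z_i^2k(z_i)\le\frac{\delta_*^2}{24}+\frac{\delta_*^3}5<\frac1{48}.\label{eq:B3}
\end{equation}
The function $f$ is convex with $f(0)=0$, so it lies below its linear interpolation at the points $z_i$. Integrating this inequality gives
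\[
\frac1{L^2}\sum_i(L-i)f(z_i)+\frac{f(z_L)}{6L^2}\ge\int_0^1(1-\sigma)f(\sigma z_L)\dd\sigma=\sum_{j\ge1}\frac{z_L^j}{2(j+2)}.
\]
We have $z_L^j\ge\delta_*^j(1-j\delta_*/L)$ and $f(z_L)\le8/9$. With $L\ge4$ this yields
\begin{align}
\frac1{L^2}\sum_i(L-i)f(z_i)&\ge\frac{G(\delta_*)}{\delta_*^2}-\frac14-\frac{\delta_*^2}{6L(1-\delta_*)^2}-\frac1{27L}\nonumber\\
&\ge\frac{G(\delta_*)}{\delta_*^2}-\frac14-\frac1{9L}.\label{eq:B4}
\end{align}
Since $7/48>1/9$, the estimates (\ref{eq:B2})--(\ref{eq:B4}) prove (\ref{eq:B1}).

Next we prove that
\begin{equation}
\delta^2\,\frac{G(\delta_*)}{\delta_*^2}\ge\ell(\delta)+\frac{(\delta-\delta_0)^2}4.\label{eq:B5}
\end{equation}
The function $G_3(\delta)=G(\delta)-\delta^2/4$ is convex, and (\ref{eq:B5}) says that $\delta^2G_3(\delta_*)/\delta_*^2$ lies above the tangent of $G_3$ at $\delta_0$. For $\delta\le2/5$ this is convexity. For $\delta>2/5$ the tangent at $\delta_0$ is below the tangent at $1/3$, which is
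\[
\frac\delta{12}-\Bigl(\frac29-\frac12\ln\frac32\Bigr)\le\frac\delta{12}-0.019.
\]
In this case $G_3(\delta_*)/\delta_*^2=\frac{25}8\ln\frac53-\frac32>0.096$. The polynomial $0.096\,\delta^2-\delta/12+0.019$ has negative discriminant, so (\ref{eq:B5}) holds.

Finally put $A=1+y/8+y^2/16$. For $0\le y\le1$ we have
\[
A^2\le1+\frac y4+\frac{41}{256}y^2\le1+\frac y4+\frac{y^2}6.
\]
Hence (\ref{eq:B1}) and (\ref{eq:B5}) give
\[
\Phi(\delta,y)-\ell(\delta)\ge\frac{(\delta-\delta_0)^2+\delta^2(A^2-1)}4=\frac{(A\delta-\delta_0)^2}4+\delta\delta_0\,\frac{A-1}2.
\]
The lemma follows because $(A-1)/2=y/16+y^2/32$. \qed

\end{document}
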